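# The Limits of Look-Back Windows for Learning under Non-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wang showed that minimizing the empirical loss over a data-driven look-back window attains the minimax dynamic regret $N^{1/3}V^{2/3}$, up to logarithmic factors, for smooth and strongly convex losses with interior minimizers. Here $N$ is the horizon and $V$ is the path variation of the minimizers. We prove that no way of choosing the window extends this guarantee to general constraints or to non-smooth losses, although the same rate remains attainable by other algorithms. Even with the best window chosen in hindsight in every period, the worst-case regret of Gaussian mean estimation is $N^{3/7}V^{4/7}$ under a $3\times3$ semidefinite constraint, and $\sqrt{NV}$ on the intersection of a cube and a ball. These rates come from a general formula that is sharp up to one logarithmic factor. The lower bounds extend to weighting schemes that discount old data. We also show that, for smooth losses, Huang and Wang's algorithm attains the best rate available to any window rule.

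## 1 Introduction

When the data distribution changes over time, a standard response is to refit the model on recent observations. Huang and Wang (2023) gave a general rule, called SAWS, for deciding how many observations to use. For smooth and strongly convex population losses, its dynamic regret over $N$ periods is $\widetilde O(1+N^{1/3}V^{2/3})$, where $V$ is the total distance travelled by the minimizers. They also proved that this rate is minimax optimal.

Their theorem requires every minimizer to lie in the interior of the decision set. The optimal rate does not: Baby and Wang (2022) attain it on any convex set, without smoothness, by a different kind of algorithm. One might expect a sharper analysis, or a better rule for choosing the window, to close this gap. We show that neither can.

As an example, suppose that a learner observes a symmetric $3\times3$ matrix in Gaussian noise in each period. The goal is to track the nearest matrix with eigenvalues in $[0,1]$, and this target travels a total distance of order one. Regret $\widetilde O(N^{1/3})$ is attainable. Now reveal the truth to the learner and let it pick, separately in each period, the window whose estimate happens to be best. Its worst-case regret is still at least of order $N^{3/7}$.

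The reason is that a window gives every direction of the decision space the same memory. A small movement of the minimizer can be expensive in one direction, which calls for a short memory. The other directions may be stationary and need a long memory to average out the noise. For well-conditioned losses with interior minimizers, this tension costs only a constant factor in the worst case. In general it changes the exponent.

**Main contributions.**

1. (Polynomial separations) We determine the worst-case regret of the best window in hindsight for several problems in dimension at most six. See Table 1.

2. (A general theory) For any class of strongly convex Lipschitz losses, supplemented by three stationary noisy coordinates, we show that this regret equals
$$1+\inf_{\delta>0}\{N\omega(\delta)+V/\delta\}$$
up to a logarithmic factor. Here $\omega(\delta)$ is the cost of using one decision for losses whose minimizers are within distance $\delta$. The lower bound extends to monotone weighting of past data.

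3. (Optimality of SAWS among window rules) We prove an oracle inequality for SAWS that holds on every time interval and needs no interior minimizers. For smooth losses, it shows that SAWS attains the rate above without knowing $V$ or $\omega$.

| Problem | Best window in hindsight |
|---|---|
| $\ell_p$ ball, $1<p\le2$ | $N^{1/(p+1)}V^{p/(p+1)}$ |
| Semidefinite constraint | $N^{3/7}V^{4/7}$ |
| Intersection of a cube and a ball | $\sqrt{NV}$ |
| Interior minimizers, condition number $L+1$ | $\min\{L^{1/3}N^{1/3}V^{2/3},\sqrt{NV}\}$ |

*Table 1: Worst-case regret for $V\le N$, up to an additive constant and a logarithmic factor. In every row, another algorithm attains $\widetilde O(1+N^{1/3}V^{2/3})$.*

**Related works.** Adaptive window selection descends from Lepskii (1991). It has been developed for time series by Spokoiny (2009), and for learning under drift by Mazzetto and Upfal (2023) and Huang and Wang (2023). Brock and Nagler (2026) analyze more general weighted empirical risk minimizers. The lower bounds of Besbes et al. (2015), Huang and Wang (2023) and Gafni et al. (2026) apply to all algorithms, so they cannot separate windows from other methods.

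Two earlier separations are close in spirit. Baby and Wang (2019) show that linear forecasters, including fixed moving averages, miss the $N^{1/3}$ rate. Adaptive windows remove that obstruction. Fan and Zhang (1999) show that a common bandwidth is suboptimal for varying-coefficient models whose coefficients differ in smoothness. The idea that different directions need different memories appears there. To our knowledge, no earlier result separates the minimax path-variation rate from all data-dependent window rules.

On the algorithmic side, Wang, Yang et al. (2026) and Wang, Zhao and Zhou (2026) obtain the rate of Baby and Wang (2022) through reductions to switching or interval regret. These methods work with surrogate losses. Our results show that selecting a window for the original loss cannot achieve the same. Nonzero gradients at constrained minimizers also enter the upper bounds of Zhang et al. (2017).

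**Outline.** Section 2 sets up the problem. Section 3 states the lower bounds for concrete models, and Section 4 gives the theory behind them. Section 5 analyzes SAWS. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Problem Setup

We use the protocol of Huang and Wang (2023) with one sample per period.

**Problem 2.1** (Online learning under non-stationarity). Let $\Omega\subset\mathbb R^d$ be compact and convex, with diameter $M$, and let $\ell$ be a known loss. In period $n$, the learner picks $\theta_n\in\Omega$ and then receives a sample $z_n$. The samples are independent, and their distributions may vary with $n$. Write
$$f_n=\ell(\cdot,z_n),\qquad F_n=\mathbb Ef_n,\qquad \mathcal E_n=F_n-\min_\Omega F_n .$$
The *dynamic regret* is $\sum_{n=1}^N\mathcal E_n(\theta_n)$.

Every $F_n$ will be strongly convex, with minimizer $\theta_n^*$. The *path variation* is $\sum_{n<N}\|\theta_{n+1}^*-\theta_n^*\|$. For $k\in[n-1]$, define
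$$f_{n,k}=\frac1k\sum_{i=n-k}^{n-1}f_i,\qquad F_{n,k}=\mathbb Ef_{n,k},\qquad \widehat\theta_{n,k}\in\operatorname*{argmin}_{\Omega}f_{n,k}.$$
A *window rule* is any algorithm whose decision in each period $n\ge2$ belongs to $\{\widehat\theta_{n,k}\}_{k<n}$. Our lower bounds use the following model.

**Definition 2.1** (Gaussian model). Let $\mathcal F$ be a class of $1$-strongly convex, $G$-Lipschitz functions on $\Omega$. An instance is a sequence $F_1,\dots,F_N\in\mathcal F$. Up to terms that do not depend on $\theta$, the learner observes
$$f_n(\theta)=F_n(\theta)-\langle\xi_n,\theta\rangle,$$
where the $\xi_n$ are i.i.d. $N(0,I_d)$. We denote by $\mathscr Q_{\mathcal F}(V)$ the set of instances with path variation at most $V$.

**Definition 2.2** (Best window in hindsight). Define
$$\mathfrak W_{\mathcal F}(N,V)=\sup_{\mathscr Q_{\mathcal F}(V)}\ \sum_{n=2}^N\mathbb E\Big[\min_{k\in[n-1]}\mathcal E_n(\widehat\theta_{n,k})\Big].\tag{2.1}$$

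The minimum is inside the expectation. Hence $\mathfrak W_{\mathcal F}$ is a lower bound on the worst-case expected regret of every window rule, including rules that randomize or know all the population losses.

We compare it with a known benchmark. The next proposition is a consequence of Baby and Wang (2022). Appendix B.1 supplies the small adjustment needed for unbounded noise.

**Proposition 2.1** (Benchmark). *For every $\mathcal F$, some algorithm has expected regret $\widetilde O(1+N^{1/3}V^{2/3})$ on $\mathscr Q_{\mathcal F}(V)$, simultaneously for all $V$. The hidden constant depends only on $G$, $M$ and $d$, and is polynomial in $d$.*

**Notation.** Throughout, $N\ge2$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices. The unit ball of $\mathbb R^q$ is $B_q$, and $\Pi$ is the projection onto $\Omega$. For $F\in\mathcal F$, let $\mathcal E_F=F-\min_\Omega F$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the fixed problem but not on $N$ or $V$. The symbol $\widetilde O$ also hides powers of $\log N$.

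## 3 Lower Bounds in Common Settings

This section treats binding constraints first, and then interior minimizers with a large condition number.

### 3.1 Binding Constraints

Consider Gaussian mean estimation, with $\ell(\theta,z)=\frac12\|\theta-z\|^2$ and $z_n\sim N(\mu_n,I_d)$. We allow $\mu_n$ to lie outside $\Omega$, so that $\theta_n^*=\Pi\mu_n$. This is the Gaussian model for the class
$$\mathcal M(\Omega)=\big\{\tfrac12\|\cdot-\mu\|^2:\ \operatorname{dist}(\mu,\Omega)\le1\big\}.$$
It satisfies all the assumptions of Huang and Wang (2023, Section 4.1) except that minimizers may lie on the boundary. Each decision set below comes with an exponent $p$.

**Example 3.1** ($\ell_p$ ball). Let $1<p\le2$ and $\Omega=\{\theta\in\mathbb R^5:\|\theta\|_p\le1\}$.

**Example 3.2** (Semidefinite constraint). Identify the symmetric $3\times3$ matrices isometrically with $\mathbb R^6$. Let $\Omega=\{\Theta:0\preceq\Theta\preceq I\}$ and $p=4/3$.

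**Example 3.3** (Cube and ball). Let $\Omega=\{\theta\in\mathbb R^6:\|\theta\|_\infty\le1,\ \|\theta\|\le\sqrt2\}$ and $p=1$.

**Theorem 3.1** (Binding constraints). *In Examples 3.1–3.3, for all $0\le V\le N$,*
$$N^{\frac1{p+1}}V^{\frac p{p+1}}\ \lesssim\ 1+\mathfrak W_{\mathcal M(\Omega)}(N,V)\ \lesssim\ \Big(1+N^{\frac1{p+1}}V^{\frac p{p+1}}\Big)\log N .$$

The proof is in Appendix B.2. When $p<2$, every window rule is polynomially worse than the benchmark. The loss, the decision set and the noise distribution are all fixed as $N$ grows.

### 3.2 Interior Minimizers

The same effect occurs without binding constraints when the curvature is very different in different directions.

**Example 3.4** (Huber term). For $L\ge1$, let $h_L(t)=Lt^2/2$ if $|t|\le1/L$, and $h_L(t)=|t|-1/(2L)$ otherwise. Set $h_\infty(t)=|t|$. On $\Omega=B_3\times[-1,1]$, define
$$\mathcal H_L=\big\{\theta\mapsto\tfrac12\|\theta-\mu\|^2+h_L(\theta_4-\mu_4):\ \|\mu\|\le1/2\big\}.$$
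The minimizer $\mu$ is an interior point, and the Lipschitz constant is bounded uniformly in $L$.

**Theorem 3.2** (Interior minimizers). *Let $L\in[1,\infty]$, $0<V\le N$ and $\Gamma=\min\{L^{1/3}N^{1/3}V^{2/3},\sqrt{NV}\}$. With universal constants,*
$$\Gamma\ \lesssim\ 1+\mathfrak W_{\mathcal H_L}(N,V)\ \lesssim\ (1+\Gamma)\log N .$$

The proof is in Appendix B.3. For finite $L$, Huang and Wang's theorem applies, and Theorem 3.2 shows that its constant must grow with the condition number. The benchmark has no such dependence. At $L=\infty$, the exponent of $N$ rises from $1/3$ to $1/2$.

## 4 A General Theory of the Limits of Windows

We now identify the quantity that governs all of these examples.

### 4.1 Overview

Take a few losses whose minimizers are within distance $\delta$, but for which no single decision has excess loss below $\kappa$ on all of them. Cycle through these losses in blocks of length about $1/\kappa$. A window spanning a bounded number of cycles has variance of order at least $\kappa$. A longer window mixes the losses and should have bias of order $\kappa$. Each cycle should therefore cost constant regret while using only $O(\delta)$ of the path variation.

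This calculation does not yet cover a rule that can search over all windows. Such a rule has two ways to escape.

- It may find a short window in which the noise happens to cancel. We exclude this using the transience of random walk in three dimensions.
- It may find a long window whose slight imbalance favors the current loss. We exclude this by choosing the block lengths so that one loss is badly served by *every* nearly balanced mixture.

### 4.2 A Measure of Conflict between Losses

**Definition 4.1** (Conflict). The *conflict* of $F^1,\dots,F^m\in\mathcal F$ is
$$\min_{\theta\in\Omega}\max_{j\in[m]}\mathcal E_{F^j}(\theta).$$
Let $\omega_{\mathcal F}(\delta)$ be the supremum of the conflict over finite subsets of $\mathcal F$ whose minimizers are pairwise within distance $\delta$. Set
$$\Psi_{\mathcal F}(N,V)=1+\inf_{\delta>0}\big\{N\omega_{\mathcal F}(\delta)+V/\delta\big\}.$$

We always have $\omega_{\mathcal F}(\delta)\le G\min\{\delta,M\}$. Smooth losses with interior minimizers satisfy $\omega_{\mathcal F}(\delta)\lesssim\delta^2$. Losses that are pairwise close in the sense of Huang and Wang have small conflict. The converse fails, since small conflict only asks for one common near-minimizer.

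The next condition says that noise in three directions reaches the decision.

**Definition 4.2** (Exposure). Losses $F^1,\dots,F^m$ with minimizers $x_1,\dots,x_m$ are *$\Lambda$-exposed* if there is an orthogonal projection $P$ of rank three with the following property. For every convex combination $\bar F$ of the losses and every $\xi\in\mathbb R^d$, the minimizer $y$ of $\bar F-\langle\xi,\cdot\rangle$ over $\Omega$ satisfies
$$\|P\xi\|\le\Lambda(1+\|\xi\|)\,\|y-x_j\|,\qquad\forall j\in[m].$$

Exposure can be arranged for any class by appending coordinates whose mean is always zero. On $\Omega\times B_q$, define
$$\mathcal F^{(q)}=\big\{(\theta,u)\mapsto F(\theta)+\tfrac12\|u\|^2:\ F\in\mathcal F\big\}.$$
This operation changes neither the conflict nor the path variation.

### 4.3 The Regret of the Best Window

The following proposition is the source of all our lower bounds. It is proved in Appendix A.1.

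**Proposition 4.1** (From conflict to regret). *Suppose $F^1,\dots,F^m\in\mathcal F$ are $\Lambda$-exposed, have conflict at least $\kappa\in(0,1]$, and have minimizers pairwise within distance $\delta$. Then*
$$1+\mathfrak W_{\mathcal F}(N,V)\ge c\min\{N\kappa,\ V/\delta\},$$
*where $c>0$ depends only on $d$, $m$ and $\Lambda$.*

Optimizing over the losses gives a characterization, proved in Appendix A.2.

**Theorem 4.1** (Characterization). *For every class $\mathcal F$ and all $V\ge0$,*
$$\Psi_{\mathcal F}(N,V)\ \lesssim\ 1+\mathfrak W_{\mathcal F^{(3)}}(N,V)\ \lesssim\ \Psi_{\mathcal F}(N,V)\log N .$$
*The upper bound also holds for $\mathfrak W_{\mathcal F}$. The constants depend only on $d$, $G$ and $M$.*

The quantity $\Psi_{\mathcal F}$ is the cost of a piecewise constant policy that pays one unit for each change of decision. In the worst case, the freedom to pick a new window in every period achieves no more than such a policy.

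### 4.4 General Forgetting Schemes

Let $\mathcal W_n$ be the set of probability vectors $w\in\mathbb R^{n-1}$ with $w_1\ge\dots\ge w_{n-1}$. Let $\widehat\theta_{n,w}$ minimize $\sum_kw_kf_{n-k}$. This covers windows, exponential discounting and one-sided monotone kernels.

**Theorem 4.2** (Monotone weights).

1. *The lower bounds in Theorems 3.1, 3.2 and 4.1 remain valid when the summand in (2.1) is replaced by $\inf_{w\in\mathcal W_n}\mathbb E[\mathcal E_n(\widehat\theta_{n,w})]$.*
2. *There is a universal constant $C$ such that, for every $\mathcal F$ and every $q\ge C(d+\log N)$,*
$$\Psi_{\mathcal F}(N,V)\lesssim1+\sup_{\mathscr Q_{\mathcal F^{(q)}}(V)}\ \sum_{n=2}^N\mathbb E\Big[\inf_{w\in\mathcal W_n}\mathcal E_n(\widehat\theta_{n,w})\Big].$$
*The hidden constant does not depend on $q$.*

The proof is in Appendix A.3. Part 1 allows the weights to depend on all the population losses. Part 2 lets them depend on the noise as well. With $q\asymp\log N$, Proposition 2.1 still gives $\widetilde O(1+N^{1/3}V^{2/3})$, so the polynomial separations persist.

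## 5 Matching Upper Bounds and Adaptivity

The upper bound in Theorem 4.1 uses knowledge of the instance. For smooth losses, we show that SAWS attains it from data alone, up to logarithmic factors.

We analyze Algorithm 4 of Huang and Wang (2023). Start with $\widehat k_1=0$ and any $\theta_1\in\Omega$. In period $n\ge2$, the candidates are $\widehat k_{n-1}+1$ and all smaller powers of two. A candidate $k$ is *admissible* if
$$f_{n,i}(\widehat\theta_{n,k})-\min_\Omega f_{n,i}\le\tau(n,i)\quad\text{for every candidate }i\le k.$$
SAWS lets $\widehat k_n$ be the largest admissible candidate and plays $\theta_n=\widehat\theta_{n,\widehat k_n}$. For a confidence parameter $\alpha\in(0,1]$, its thresholds are
$$\tau(n,k)=C_\tau\frac dk\log(\alpha^{-1}+1+n).$$

**Assumption 5.1** (Regularity). The loss $\ell(\cdot,z)$ is convex and continuously differentiable. Each $F_n$ is $\rho$-strongly convex and $L$-smooth, with $\|\nabla F_n\|\le G$ on $\Omega$. For every $\theta$, the vector $\nabla f_n(\theta)-\nabla F_n(\theta)$ has sub-exponential norm at most $\sigma$ in every unit direction. The Lipschitz constant of $\nabla f_n$ has expectation at most $\lambda^2d$.

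These are Huang and Wang's conditions, with interior minimizers replaced by the weaker requirement of bounded gradients. The noise need not be Gaussian.

**Theorem 5.1** (Oracle inequality). *Let Assumption 5.1 hold, and let $C_\tau$ be a sufficiently large constant. With probability at least $1-\alpha$, for every $N$ and every interval $I\subseteq[N]$, SAWS satisfies*
$$\sum_{n\in I}\mathcal E_n(\theta_n)\lesssim\Big(1+\min_{\theta\in\Omega}\sum_{n\in I}\mathcal E_n(\theta)\Big)\log^4(N/\alpha).$$

The proof is in Appendix C.1. The original analysis transfers a guarantee from one period to the next through closeness of the losses. That step is unavailable here, because losses with the same minimizer can behave very differently near it. We use two other facts: excess losses are nonnegative, and they are comparable to functions in a space of dimension $d+2$. The proof segments time by the existence of one good decision, as Suk and Kpotufe (2022) do for bandits.

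**Corollary 5.1** (Adaptivity). *In the setting of Theorem 5.1, suppose all $F_n$ belong to a class $\mathcal F$ and the path variation is at most $V$. With probability at least $1-\alpha$,*
$$\sum_{n=1}^N\mathcal E_n(\theta_n)\lesssim\Psi_{\mathcal F}(N,V)\log^4(N/\alpha).$$
*If $\Omega$ is a polytope or a Euclidean ball, then $\Psi_{\mathcal F}(N,V)$ can be replaced by $1+N^{1/3}V^{2/3}$.*

The proof is in Appendix C.2. Taking $\alpha=1/N$ gives the same bounds in expectation. Thus the interior assumption can be dropped on polytopes and balls. In Examples 3.1–3.3, SAWS matches the best window in hindsight in the worst case, so the remaining gap to the benchmark is shared by all window rules.

## 6 Discussions

The worst-case regret of window selection is governed by the conflict between losses with nearby minimizers. The benchmark $N^{1/3}V^{2/3}$ is unaffected by that conflict. Improving on SAWS by more than logarithmic factors in our smooth examples therefore requires a different family of estimators.

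The results have several limitations. The lower bounds concern exact minimizers of the weighted empirical loss. They do not cover separate windows for separate coordinates, or non-monotone weights that seek out similar past periods. The characterization uses three noisy directions, and we do not determine the rate when there are only one or two. Finally, we have not optimized the logarithmic factors or the dependence on $d$. In both respects Theorem 5.1 is weaker than Huang and Wang's bound when the minimizers are interior.

## Appendix A Proofs for Section 4

### A.1 Proof of Proposition 4.1

Write $\mathcal E^j=\mathcal E_{F^j}$. Constants in this proof depend only on $d$, $m$ and $\Lambda$.

**Step 1: the proportions.** For $a\in[0,\infty)^m$, let
$$H(a)=\min_{\theta\in\Omega}\sum_ja_j\mathcal E^j(\theta).$$
The function $H$ is non-decreasing in each coordinate and positively homogeneous. Also $H(\mathbf 1)\ge\kappa$.

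Move from $\mathbf 1$ to $2\cdot\mathbf 1$ by raising one coordinate at a time. Since $H$ doubles in $m$ steps, there are $a\in\{1,2\}^m$ and $j_*\in[m]$ with
$$H(a+e_{j_*})\ge2^{1/m}H(a)\ge\Big(1+\frac1{2m}\Big)H(a).$$
For every $\theta$ we have $\mathcal E^{j_*}(\theta)+\sum_ja_j\mathcal E^j(\theta)\ge H(a+e_{j_*})$. Together with $H(a)\ge\kappa$, this gives
$$\sum_ja_j\mathcal E^j(\theta)\le\Big(1+\frac1{4m}\Big)H(a)\quad\Longrightarrow\quad\mathcal E^{j_*}(\theta)\ge\frac{\kappa}{4m}.\tag{A.1}$$

**Step 2: the instance.** Set
$$A=\sum_ja_j\le2m,\qquad b=\lceil2d/\kappa\rceil,\qquad T=Ab,\qquad K=3200m^5b .$$
Then $T\asymp K\asymp1/\kappa$. A *cycle* uses $F^1$ for $a_1b$ periods, then $F^2$ for $a_2b$ periods, and so on. Run
$$R=\big\lfloor\min\{N/T,\ V/(m\delta)\}\big\rfloor$$
cycles, and use $F^m$ in all remaining periods. The path variation is at most $Rm\delta\le V$.

Call a period $n\ge2$ *critical* if it lies in one of the cycles and $F_n=F^{j_*}$. There are at least $R(b-1)\ge R/\kappa$ critical periods. Since $1+R\gtrsim\min\{N\kappa,V/\delta\}$, it suffices to show that each critical period contributes at least a constant multiple of $\kappa$ to (2.1).

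**Step 3: long memory.** For $w\in\mathcal W_n$, write $\xi_w=\sum_kw_k\xi_{n-k}$.

**Lemma A.1.** *If $n$ is critical, $\|w\|^2\le1/K$ and $\|\xi_w\|^2\le8d/K$, then $\mathcal E_n(\widehat\theta_{n,w})\ge\kappa/(4m)$.*

*Proof.* Let $\beta_j/A$ be the total weight that $w$ gives to periods assigned to $F^j$. Fix $j$, and let $D_k$ be the number of such periods among $n-k,\dots,n-1$, minus $ka_j/A$. Periodicity gives $|D_k|\le\min\{k,T\}$. With $w_n=0$, summation by parts yields
$$\frac{|\beta_j-a_j|}{A}=\Big|\sum_k(w_k-w_{k+1})D_k\Big|\le\sum_k(w_k-w_{k+1})\min\{k,T\}=\sum_{k\le T}w_k\le\sqrt T\|w\|.$$
Hence $|\beta_j-a_j|\le2m\sqrt{2mb/K}=\eta$, where $\eta=1/(20m)$. As $a_j\ge1$, we get $(1-\eta)a\le\beta\le(1+\eta)a$ coordinatewise.

Let $\bar{\mathcal E}=\sum_j(\beta_j/A)\mathcal E^j$, with minimizer $x$. The point $y=\widehat\theta_{n,w}$ minimizes the $1$-strongly convex function $\bar{\mathcal E}-\langle\xi_w,\cdot\rangle$. Therefore
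$$\bar{\mathcal E}(y)-\bar{\mathcal E}(x)\le\langle\xi_w,y-x\rangle-\tfrac12\|y-x\|^2\le\tfrac12\|\xi_w\|^2 .$$
Moreover, $\frac A2\|\xi_w\|^2\le8md/K\le\eta\kappa\le\eta H(a)$. It follows that
$$(1-\eta)\sum_ja_j\mathcal E^j(y)\le\sum_j\beta_j\mathcal E^j(y)\le H(\beta)+\eta H(a)\le(1+2\eta)H(a).$$
Since $(1+2\eta)/(1-\eta)\le1+5\eta=1+1/(4m)$, the claim follows from (A.1). ∎

**Step 4: all windows at once.** Fix a critical $n$, and let $\bar\xi_k=k^{-1}\sum_{i=1}^k\xi_{n-i}$. Extend the noise sequence to non-positive indices so that this is defined for all $k\ge1$.

The sequence $\bar\xi_k$ is a reverse martingale with $\mathbb E\|\bar\xi_k\|^2=d/k$. By Doob's inequality, each of the events
$$\sup_{k\ge K}\|\bar\xi_k\|^2\le8d/K,\qquad\sup_{k\ge1}\|\bar\xi_k\|^2\le8d$$
has probability at least $7/8$. By Lemma D.1, with probability at least $3/4$,
$$\min_{k\le K}\|P\bar\xi_k\|\ge\frac1{20\sqrt K}.$$
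All three events hold with probability at least $1/2$. Assume that they do.

A window $k\ge K$ has uniform weights with $\|w\|^2=1/k$, so Lemma A.1 applies. For $k<K$, strong convexity and exposure give
$$\mathcal E_n(\widehat\theta_{n,k})\ge\frac12\|\widehat\theta_{n,k}-\theta_n^*\|^2\ge\frac{\|P\bar\xi_k\|^2}{2\Lambda^2(1+\|\bar\xi_k\|)^2}\gtrsim\frac1K.\tag{A.2}$$
Thus $\mathbb E\min_k\mathcal E_n(\widehat\theta_{n,k})\gtrsim\kappa$, as required. ∎

### A.2 Proof of Theorem 4.1

**Lower bound.** Let $W=\inf_{\delta>0}\max\{N\omega_{\mathcal F}(\delta),V/\delta\}$, so that $\Psi_{\mathcal F}\le1+2W$. We may assume $W>0$, which forces $V>0$. Take $\delta=2V/W$. Since $V/\delta<W$, we have $N\omega_{\mathcal F}(\delta)\ge W$.

Hence some finite subset of $\mathcal F$, with minimizers pairwise within $\delta$, has conflict greater than $W/(2N)$. The corresponding convex sets $\{\theta\in\Omega:\mathcal E_F(\theta)\le W/(2N)\}$ have empty intersection. By Helly's theorem, at most $d+1$ of them already have empty intersection. Keep only those losses, and put $\kappa=\min\{1,W/(2N)\}$. Since $W/N\le GM$, we have $\min\{N\kappa,V/\delta\}\gtrsim W$.

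Now append three coordinates, and let $P$ project onto them. The appended part of the perturbed minimizer in Definition 4.2 is the projection of $P\xi$ onto $B_3$. Its norm is
$$\min\{1,\|P\xi\|\}\ge\frac{\|P\xi\|}{1+\|\xi\|}.$$
The appended part of each $x_j$ is zero. The losses are therefore $1$-exposed, and Proposition 4.1 applies.

**Upper bound.** Fix $\delta>0$. Start a new interval whenever the path variation since the start of the current interval exceeds $\delta$. This splits $[N]$ into at most $1+V/\delta$ intervals $I$, each satisfying
$$\min_{\theta\in\Omega}\sum_{n\in I}\mathcal E_n(\theta)\le|I|\,\omega_{\mathcal F}(\delta).\tag{A.3}$$

On an interval starting at $s$, use the window $t$ in period $s+t$, and write $x_t=\widehat\theta_{s+t,t}$. We apply the standard follow-the-leader argument (see Hazan et al., 2007). The function $f_{s+t}$ is Lipschitz with constant $G_t=G+\|\xi_{s+t}\|$. Strong convexity and the optimality of $x_t$ and $x_{t+1}$ give
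$$\frac t2\|x_{t+1}-x_t\|^2\le f_{s+t}(x_t)-f_{s+t}(x_{t+1})\le G_t\|x_{t+1}-x_t\|.$$
The middle term is thus at most $2G_t^2/t$. By induction on the length of the interval, $\sum_{t\ge0}f_{s+t}(x_{t+1})\le\sum_{t\ge0}f_{s+t}(\theta)$ for every $\theta$. Consequently,
$$\sum_{t=1}^{|I|-1}\big[f_{s+t}(x_t)-f_{s+t}(\theta)\big]\le G_0M+\sum_{t=1}^{|I|-1}\frac{2G_t^2}t .$$

Take expectations, using that $x_t$ is independent of $\xi_{s+t}$. Period $s$ costs at most $GM$, so the interval costs at most $|I|\omega_{\mathcal F}(\delta)+O(\log N)$. Summing over intervals and optimizing $\delta$ proves the bound for $\mathcal F$. The same argument applies to $\mathcal F^{(3)}$, which has the same function $\omega$. ∎

### A.3 Proof of Theorem 4.2

**Part 1.** All three lower bounds are derived from Proposition 4.1, so it suffices to redo Step 4 for a fixed $w\in\mathcal W_n$. We have $\xi_w\sim N(0,\|w\|^2I_d)$. With probability at least $1/2$, both $\|\xi_w\|^2\le8d\|w\|^2$ and $\|P\xi_w\|\ge\|w\|$ hold. On this event, Lemma A.1 applies if $\|w\|^2\le1/K$. Otherwise $1/K<\|w\|^2\le1$, and (A.2) applies with $\xi_w$ in place of $\bar\xi_k$.

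**Part 2.** Take the losses in $\mathcal F$ selected in Appendix A.2, and build the instance of Steps 1 and 2. Steps 1–3 did not use exposure. Append $q$ coordinates, whose noise we denote by $\zeta_n$.

The weighted objective separates into two parts. Its minimizer has original coordinates as in Lemma A.1, and appended coordinates equal to the projection of $\zeta_w$ onto $B_q$. Fix a critical period. By Lemma D.2, with probability at least $1/2$,
$$\|\zeta_w\|\ge\max\{\|w\|,\|\xi_w\|\},\qquad\forall w\in\mathcal W_n.$$
On this event, if $\|\zeta_w\|^2\le1/K$, then Lemma A.1 gives excess loss at least $\kappa/(4m)$. Otherwise the appended coordinates contribute at least $1/(2K)\gtrsim\kappa$. Summing over critical periods finishes the proof. ∎

## Appendix B Proofs for Sections 2 and 3

### B.1 Proof of Proposition 2.1

We use the following result of Baby and Wang (2022, Section 4.2). Let $\Omega\subseteq[-M,M]^d$. Let $g_1,\dots,g_T$ be $1$-strongly convex on this box, possibly non-smooth, with subgradients bounded by $G'$ in $\ell_\infty$. There is an online algorithm with outputs $x_j\in\Omega$ such that, for all $u_1,\dots,u_T\in\Omega$,
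$$\sum_j[g_j(x_j)-g_j(u_j)]=\widetilde O\Big(d+d^{1/3}T^{1/3}\Big(\sum_j\|u_{j+1}-u_j\|_1\Big)^{2/3}\Big),\tag{B.1}$$
with constants depending on $M$ and $G'$.

We may assume $0\in\Omega$. The result then applies to any $1$-strongly convex Lipschitz losses on $\Omega$, because $g_j-\frac12\|\cdot\|^2$ extends to a convex function on $\mathbb R^d$ with the same Lipschitz constant.

Group the periods into batches of size $b\asymp d+\log N$, large enough that the average noise in a batch has norm at most one with probability at least $1-N^{-2}$. Let $\bar f_j$ and $\bar F_j$ be the batch averages. Feed the algorithm $g_j=\bar f_j$ if this function is $(G+1)$-Lipschitz, and $g_j=\frac12\|\cdot\|^2$ otherwise. Play $x_j$ throughout batch $j$.

Let $u_j$ be the population minimizer in the first period of batch $j$. The regret is at most
$$b\sum_j[\bar F_j(x_j)-\bar F_j(u_j)]+bGV+bGM,$$
where the last term covers an incomplete batch. Since $x_j$ is independent of the noise in batch $j$, we may replace $\bar F_j$ by $\bar f_j$ in expectation. Replacing $\bar f_j$ by $g_j$ then changes each expected summand by $O(1/N)$, by Cauchy–Schwarz. Now apply (B.1). We may assume $V\le MN$, so $V\lesssim N^{1/3}V^{2/3}$, and the claim follows. ∎

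### B.2 Proof of Theorem 3.1

Write a mean as $\mu=y+v$, where $y=\Pi\mu$ and $v$ is an outward normal at $y$ with $\|v\|\le1$. Every such pair $(y,v)$ defines a member of $\mathcal M(\Omega)$, with excess loss
$$\mathcal E_{y,v}(\theta)=\tfrac12\|\theta-y\|^2+\langle v,y-\theta\rangle.\tag{B.2}$$
Both terms are nonnegative on $\Omega$. For each example and each $\delta\in(0,1]$, we verify three claims, with constants independent of $\delta$.

- **(a)** $\omega_{\mathcal M(\Omega)}(\delta)\lesssim\delta^p$.
- **(b)** There are two pairs $(y_\pm,v_\pm)$ with $\|y_+-y_-\|\le\delta$ and conflict $\gtrsim\delta^p$.
- **(c)** There is an orthogonal projection $P$ of rank three such that $Pv_\pm=0$, $Py_+=Py_-$, and
$$\|Pv\|\lesssim\|v\|\,\|y-y_\pm\|$$
for every $y\in\Omega$ and every outward normal $v$ at $y$.

Claim (c) implies exposure. Indeed, let $\bar\mu$ be a convex combination of the two means, $y=\Pi(\bar\mu+\xi)$ and $v=\bar\mu+\xi-y$. Then $\|v\|\le1+\|\xi\|$ and $P\xi=P(y-y_\pm)+Pv$.

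Given the claims, take $\delta=(V/N)^{1/(p+1)}$, or let $\delta\to0$ if $V=0$. Proposition 4.1 yields the lower bound, and Theorem 4.1 yields the upper bound.

**Example 3.1 ($\ell_p$ ball).** Let $\chi(t)=\operatorname{sgn}(t)|t|^{p-1}$, applied coordinatewise. An outward normal at a boundary point $y$ has the form $v=s\chi(y)$. Here $0\le s\le\|v\|$, because $\|\chi(y)\|\ge\|\chi(y)\|_{p/(p-1)}=1$.

(a) Given finitely many pairs, choose $\theta$ to be one of their minimizers, on the boundary if possible. Interior minimizers have $v=0$. For a boundary minimizer $y$, the Hölder continuity of $\chi$ gives
$$0=\|\theta\|_p^p-\|y\|_p^p\le p\langle\chi(y),\theta-y\rangle+C\delta^p .$$
So (B.2) is $O(\delta^p)$.

(b) Let $h=\delta/2$, and define $a>0$ by $4a^p=1-h^p$. Take $y_\pm=(\pm h,a,a,a,a)$ and $v_\pm=\chi(y_\pm)/\sqrt5$. By Hölder's inequality, the average of the two linear terms in (B.2) satisfies
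$$\frac{1-a^{p-1}\sum_{i=2}^5\theta_i}{\sqrt5}\ge\frac{1-(1-h^p)^{1-1/p}}{\sqrt5}\ge\frac{(1-1/p)h^p}{\sqrt5}.$$

(c) Let $P$ project onto $\{\theta:\theta_1=0,\ \sum_i\theta_i=0\}$. It annihilates $y_\pm$ and $\chi(y_\pm)$. Since $a\ge1/8$, we have $|\chi(t)-\chi(a)|\le32|t-a|$ for $|t|\le1$. To see this, use the derivative when $t\ge a/2$ and the bound $|\chi|\le1$ otherwise. Hence
$$\|Pv\|=s\|P(\chi(y)-\chi(y_\pm))\|\le32\|v\|\,\|y-y_\pm\|.$$

**Example 3.2 (semidefinite constraint).** Projection onto $\Omega$ clips the eigenvalues to $[0,1]$. An outward normal at $y$ is therefore $v=U-W$, where its positive and negative parts satisfy $U(I-y)=0$ and $Wy=0$. The linear term in (B.2) equals
$$\langle U,I-\Theta\rangle+\langle W,\Theta\rangle.$$

(a) Let $X$ be one of the minimizers and $r=\delta^{2/3}/2$. Obtain $\Theta$ from $X$ by rounding eigenvalues below $r$ to $0$, and eigenvalues above $1-r$ to $1$. Then
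$$\|\Theta-X\|\le\sqrt3\,r,\qquad\Theta\preceq\frac2rX^2,\qquad I-\Theta\preceq\frac2r(I-X)^2 .$$
Since $Wy=0$, we have $\langle W,X^2\rangle=\langle W,(X-y)^2\rangle\lesssim\delta^2$. In the same way, $\langle U,(I-X)^2\rangle\lesssim\delta^2$. So (B.2) is $O(r^2+\delta^2+\delta^2/r)=O(\delta^{4/3})$.

(b) Let $r=(\delta/3)^{2/3}<1/2$. Define the unit vectors $u_\pm=(0,\sqrt{1-r},\pm\sqrt r)$ and $w_\pm=(0,\mp\sqrt r,\sqrt{1-r})$, and set
$$y_\pm=\tfrac12e_1e_1^\top+r\,u_\pm u_\pm^\top,\qquad v_\pm=-w_\pm w_\pm^\top .$$
As $y_\pm w_\pm=0$, these are valid pairs. Also $\|y_+-y_-\|\le2\sqrt2\,r^{3/2}\le\delta$. The average of the two excess losses is at least
$$\tfrac12\big(\Theta_{22}-r(1-r)\big)^2+r\Theta_{22}+(1-r)\Theta_{33}.$$
This expression is non-decreasing in $\Theta_{22}\ge0$ and in $\Theta_{33}\ge0$. It is thus at least $r^2(1-r)^2/2\ge r^2/8\gtrsim\delta^{4/3}$.

(c) Let $P$ keep the first row and column of a symmetric matrix and set the other entries to zero. It has rank three, and $Pv_\pm=0$ and $Py_+=Py_-$. From $y_\pm e_1=e_1/2$ we obtain
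$$Ue_1=2U(y-y_\pm)e_1,\qquad We_1=-2W(y-y_\pm)e_1.$$
Hence $ve_1=2(U+W)(y-y_\pm)e_1$. As $\|U+W\|=\|v\|$,
$$\|Pv\|\le\sqrt2\|ve_1\|\le2\sqrt2\,\|v\|\,\|y-y_\pm\|.$$

**Example 3.3 (cube and ball).** Claim (a) follows from the Lipschitz property.

(b) Let $r=\sqrt{\delta/2}$ and $s=\sqrt{1-r^2}$. Take
$$y_+=(1,s,r,0,0,0),\quad v_+=e_1,\qquad y_-=(s,1,r,0,0,0),\quad v_-=e_2 .$$
Then $\|y_+-y_-\|=\sqrt2(1-s)\le\delta$. For $\theta\in\Omega$, the sum of the two linear terms satisfies
$$2-\theta_1-\theta_2\ge\frac{2-\theta_1^2-\theta_2^2}2\ge\frac{\theta_3^2}2 .$$
The sum of the two excess losses is therefore at least $(\theta_3-r)^2+\theta_3^2/2\ge r^2/3$. The conflict is at least $\delta/12$.

(c) Let $P$ project onto the last three coordinates. An outward normal at $y$ is $v=ty+v'$. Here $t\ge0$ vanishes unless $\|y\|=\sqrt2$, while $v_i'$ has the sign of $y_i$ and vanishes unless $|y_i|=1$. It follows that $t\le\|v\|$, and hence $|v_i|\le\|v\||y_i|$ for every $i$. Thus $\|Pv\|\le\|v\|\,\|Py\|\le\|v\|\,\|y-y_\pm\|$. ∎

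### B.3 Proof of Theorem 3.2

We have $h_L(t)\asymp\min\{Lt^2,|t|\}$. Using one of the minimizers as the common decision shows that $\omega_{\mathcal H_L}(\delta)\lesssim\min\{L\delta^2,\delta\}$ for $\delta\le1$.

The two losses with $\mu=\pm\frac\delta2e_4$ have conflict at least $h_L(\delta/2)\gtrsim\min\{L\delta^2,\delta\}$. They are $1$-exposed through the first three coordinates, as in Appendix A.2. Choose
$$\delta=\max\big\{(V/(NL))^{1/3},\ (V/N)^{1/2}\big\}\le1 .$$
Then $N\min\{L\delta^2,\delta\}=V/\delta=\Gamma$. Proposition 4.1 and Theorem 4.1 give the two bounds. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Theorem 5.1

We use two results of Huang and Wang (2023). Neither requires interior minimizers.

- (Their Appendix C.4.) For fixed $n$, $k$ and $\gamma\in(0,1]$, with probability at least $1-\gamma$,
$$\sup_\Omega\|\nabla f_{n,k}-\nabla F_{n,k}\|\le C\sigma\max\{U,\sqrt U\},\qquad U=\frac dk\log\Big(1+\frac1\gamma+k+\frac{M\lambda^2}\sigma\Big).$$
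- (Their Section 5.2.) Suppose $F$ is $\rho$-strongly convex and $\sup_\Omega\|\nabla f-\nabla F\|\le D$. Then each of the functions $f-\min f$ and $F-\min F$ is at most twice the other plus $4\min\{D^2/\rho,MD\}$.

Define
$$g_{n,k}=k(f_{n,k}-\min f_{n,k}),\qquad G_{n,k}=k(F_{n,k}-\min F_{n,k}),\qquad S_{n,k}=\sum_{i=n-k}^{n-1}\mathcal E_i .$$
Take $\gamma=\alpha/(2n^3)$ and apply a union bound. With probability at least $1-\alpha$, for all $n$ and $k$,
$$g_{n,k}\le2(G_{n,k}+a_n),\qquad G_{n,k}\le2(g_{n,k}+a_n),\tag{C.1}$$
where $a_n=C_0\log(\alpha^{-1}+1+n)\ge1$ for a constant $C_0$. We work on this event. Let $b_n=k\tau(n,k)$, which does not depend on $k$, and choose $C_\tau$ so that $b_n\ge8a_n$.

Call an interval $I$ *compatible* if $\min_\theta\sum_{n\in I}\mathcal E_n(\theta)\le1$. In Steps 1–3, $I\subseteq[N]$ is compatible and starts at $s$. Since excess losses are nonnegative, every window contained in $I$ satisfies
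$$G_{n,k}\le S_{n,k}\le G_{n,k}+1.\tag{C.2}$$

**Step 1: candidates inside $I$ are admissible.** Let $n\in I$ and $k\le n-s$. By (C.1) and (C.2), $S_{n,k}(\widehat\theta_{n,k})\le2a_n+1\le3a_n$. For $i\le k$ we have $G_{n,i}\le S_{n,i}\le S_{n,k}$. Hence $g_{n,i}(\widehat\theta_{n,k})\le8a_n\le b_n$.

**Step 2: the decision fits the recent past.** Let $n=s+t\in I$ with $t\ge1$, and let $k(n)$ be the largest candidate not exceeding $t$. Step 1 gives $\widehat k_n\ge k(n)$.

We claim that $k(n)\ge t/2$. This is clear for $t=1$. If $t\ge2$ and $\widehat k_{n-1}+1\le t$, then $k(n)=\widehat k_{n-1}+1\ge k(n-1)+1$, and the claim follows by induction. Otherwise the largest power of two not exceeding $t$ is a candidate, and the claim holds again.

The selected window passes the test against $k(n)$. Therefore
$$S_{n,k(n)}(\theta_n)\le2(b_n+a_n)+1\le3b_N .$$
Split $I\setminus\{s\}$ into the blocks $I_j=\{n\in I:2^j\le n-s<2^{j+1}\}$. If $i<n$ belong to the same block, then $n-i\le(n-s)/2\le k(n)$. Consequently,
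$$\sum_{i\in I_j,\ i<n}\mathcal E_i(\theta_n)\le3b_N,\qquad\forall n\in I_j.\tag{C.3}$$

**Step 3: from past losses to current losses.** Let
$$Q_i(\theta)=\langle\nabla F_i(\theta_i^*),\theta-\theta_i^*\rangle+\frac\rho2\|\theta-\theta_i^*\|^2 .$$
The first term is nonnegative on $\Omega$. Strong convexity and smoothness thus give $0\le Q_i\le\mathcal E_i\le(L/\rho)Q_i$.

We can write $Q_i(\theta)=\langle u_i,\phi(\theta)\rangle$ with $\phi(\theta)=(1,\theta,\|\theta\|^2)\in\mathbb R^{d+2}$. The vectors $u_i$ and $\phi(\theta)$ have norms bounded by constants. After rescaling, (C.3) and Lemma D.3 give
$$\sum_{n\in I_j}\mathcal E_n(\theta_n)\lesssim b_N\log^2N .$$
There are $O(\log N)$ blocks, and period $s$ costs at most $GM$. A compatible interval therefore costs $O(\log^4(N/\alpha))$.

**Step 4: arbitrary intervals.** Let $\theta$ minimize $\sum_{n\in I}\mathcal E_n$, with minimum value $E$. Split $I$ greedily into maximal compatible intervals. This is possible because single periods are compatible.

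Each piece except the last becomes incompatible when the next period is added. On this enlarged piece, the sum of $\mathcal E_n(\theta)$ exceeds one. Every period belongs to at most two enlarged pieces, so there are at most $1+2E$ pieces. Applying Step 3 to each completes the proof. ∎

### C.2 Proof of Corollary 5.1

For the first claim, apply Theorem 5.1 to the intervals in (A.3), sum, and optimize $\delta$.

For the second claim, it suffices to show that losses with minimizers pairwise within $\delta$ have conflict $O(\delta^2)$. By smoothness, $\mathcal E_n\lesssim\mathcal E_{y,v}$ in the notation of (B.2), where $y=\theta_n^*$ and $v=-\nabla F_n(\theta_n^*)/G$. For a Euclidean ball, the proof of (a) for Example 3.1 applies with $p=2$, in any dimension.

For a polytope, collect all constraints that are active at one or more of the minimizers. Each has slack $O(\delta)$ at a fixed minimizer $y_0$. There are finitely many sets of constraints. By compactness, once $\delta$ is below a constant, the collected constraints are simultaneously active on a nonempty face.

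Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. It gives a point $\theta$ on this face within $O(\delta)$ of $y_0$. All the linear terms in (B.2) vanish at $\theta$, so the conflict is $O(\delta^2)$. For larger $\delta$, the bound $GM$ suffices. ∎

## Appendix D Technical Lemmas

The first lemma is a finite-time form of the escape estimate of Dvoretzky and Erdős (1951).

**Lemma D.1.** *Let $S_k$ be a random walk with $N(0,I_3)$ steps. For every $K\ge1$, with probability at least $3/4$, we have $\|S_k\|/k\ge1/(20\sqrt K)$ for all $k\in[K]$.*

*Proof.* Embed the walk in a Brownian motion $(S_t)$. Started at $x$, it hits the centered ball of radius $r$ with probability $\min\{1,r/\|x\|\}$. Hence
$$\mathbb P\Big(\inf_{t\ge s}\|S_t\|\le r\Big)\le r\,\mathbb E\|S_s\|^{-1}\le r/\sqrt s .$$
Cover the times in $(2^{-j-1}K,2^{-j}K]$ by taking $s=2^{-j-1}K$ and $r=2^{-j}\sqrt K/20$. The total failure probability is at most $\frac{\sqrt2}{20}\sum_{j\ge0}2^{-j/2}<1/4$. ∎

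**Lemma D.2.** *Let $n\le N$. Let $X\in\mathbb R^{d\times n}$ and $Z\in\mathbb R^{q\times n}$ have i.i.d. standard normal entries. If $q\ge C(d+\log N)$ for a large universal constant $C$, then with probability at least $1/2$,*
$$\|Zw\|\ge\max\{\|w\|,\|Xw\|\}\quad\text{for all non-increasing }w\in\mathbb R^n.$$

*Proof.* The cone of non-increasing vectors has statistical dimension $\sum_{k\le n}1/k$ (Amelunxen et al., 2014). Its intersection $S$ with the unit sphere therefore has Gaussian width at most $\gamma=\sqrt{1+\log N}$. Gordon's (1988) inequalities state that
$$\mathbb E\min_{w\in S}\|Zw\|\ge\sqrt{q-1}-\gamma,\qquad\mathbb E\max_{w\in S}\|Xw\|\le\sqrt d+\gamma .$$
Both extrema are $1$-Lipschitz functions of the matrix entries. By Gaussian concentration, with probability at least $1-2e^{-2}$, the minimum is at least $\sqrt{q-1}-\gamma-2$ and the maximum is at most $\sqrt d+\gamma+2$. It suffices to have $\sqrt{q-1}\ge\sqrt d+2\gamma+4$. ∎

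The last lemma is the $\ell_1$ form of the eluder argument of Russo and Van Roy (2013), as used by Liu et al. (2022). We include a proof.

**Lemma D.3.** *Let $u_1,\dots,u_T,x_1,\dots,x_T\in B_r$ and $b\ge1$. If $\sum_{i<n}|\langle u_i,x_n\rangle|\le b$ for every $n$, then*
$$\sum_{n=1}^T|\langle u_n,x_n\rangle|\le1+6rb\log(1+T^3)\log T .$$

*Proof.* Fix $\epsilon\in[1/T,1]$. Go through the indices with $|\langle u_n,x_n\rangle|>\epsilon$ in increasing order, and distribute them among $\lceil b/\epsilon\rceil$ groups. By the hypothesis, each $n$ can be put in a group whose existing members satisfy $\sum_i|\langle u_i,x_n\rangle|\le\epsilon$.

Let $\Sigma=\epsilon^2I+\sum_iu_iu_i^\top$, where the sum is over those members. Then $x_n^\top\Sigma x_n\le2\epsilon^2$, and Cauchy–Schwarz gives $u_n^\top\Sigma^{-1}u_n\ge1/2$. Adding $n$ to the group therefore multiplies $\det\Sigma$ by at least $3/2$.

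This determinant starts at $\epsilon^{2r}$ and never exceeds $(\epsilon^2+T)^r$. So each group has at most $3r\log(1+T^3)$ members. The number of indices with $|\langle u_n,x_n\rangle|>\epsilon$ is thus at most $6rb\log(1+T^3)/\epsilon$. Integrate this count over $\epsilon\in[1/T,1]$, and bound it by $T$ on $[0,1/T]$. ∎
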